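# When Does Removing Negative Weights Combine Experts Optimally for All Error Variances?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guermeur and Gallinari combine experts by minimizing the mean squared error, discarding the experts with negative weights and starting again. They proved that this yields the best convex combination when all error correlations equal one positive constant. We determine all the positive definite correlation matrices for which the algorithm is optimal for every choice of the error variances. The condition involves two rows of the inverse matrix at a time, and is tested in O(P³) arithmetic operations for P experts. It is also necessary and sufficient when only the most negative weight is discarded at each round. If the ratios of the standard deviations are bounded by any fixed rational constant greater than 1, deciding whether the original algorithm is always optimal becomes coNP-complete.

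## 1 Introduction

Linear combinations of predictors often generalize better when their coefficients are required to be non-negative [1]. The constrained optimum has no closed form in general, and a common shortcut is to solve the unconstrained problem, drop the negative coefficients and repeat. Guermeur and Gallinari [2] used this method for protein secondary structure prediction. They showed that it is exact, whatever the accuracies of the experts, if the errors are equally and positively correlated. This paper identifies all the non-singular correlation structures for which such a guarantee holds. We recall the algorithm and the known cases in §2. In §3, we give the necessary and sufficient condition and describe the matrices which satisfy it. We show in §4 that the question becomes hard once the experts are assumed to be of comparable accuracy.

## 2 Constrained Linear Combinations

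### 2.1 The Removal Algorithm

Consider P unbiased experts with error standard deviations σ_i > 0 and error correlation matrix R. Throughout, R is positive definite. The covariance matrix is C = diag(σ) R diag(σ), and we write G = R⁻¹. The i-th row of G is denoted G_i, and inequalities between vectors or matrices are componentwise. With Q(v) = ½ vᵀCv, the two problems of [2] are

$$\text{minimize } Q(v) \text{ subject to } 1_P^Tv=1, \tag{Pb. 1}$$

$$\text{minimize } Q(v) \text{ subject to } 1_P^Tv=1,\ v\ge 0. \tag{Pb. 2}$$

Let v\*\* be the solution of (Pb. 2). For a non-empty set S of experts, let v^S solve (Pb. 1) with the coefficients outside S fixed at zero. Starting from S = {1,…,P}, the algorithm is:

> *Iterate*
> compute v^S,
> if it has negative coefficients, delete from S at least one of the corresponding experts, and no other,
> *Until* v^S ≥ 0.

A *rule* specifies which of these experts are deleted. The rule of [2] deletes all of them, and we call it the *block rule*. A rule is *greedy* if its first deletion always includes an expert with the smallest coefficient. The block rule is greedy, and so is the rule which deletes only a most negative coefficient at each round. A rule is *exact for R* if it ends at v\*\* for every σ > 0.

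The theorem of [2] states that the block rule is exact under the hypothesis

*All off-diagonal entries of R are equal to some ρ > 0.* (Hyp. 1)

### 2.2 Known Cases

The equicorrelated problem has an explicit threshold solution [3, 4], and the block rule is then a close relative of Michelot's algorithm [5]. Kercheval and Sowunmi [6] recently solved (Pb. 2) by sorting for all one-factor covariance matrices, with loadings of either sign.

For the block rule itself, the best general sufficient condition on R that we know of is that G be an M-matrix, that is, G_ij ≤ 0 for all i ≠ j. The rule is then Chandrasekaran's method [7] applied to the Lagrange multipliers. A geometric version is given in [8].

The closest work is that of Kosachev [9]. He fixes the Hessian of a quadratic function on the simplex, lets its linear term vary, and deletes a most negative coordinate at each round. He characterizes the Hessians for which the first deletion is always safe, and recognizes them in polynomial time. He also proves that recognizing those for which the whole run is always correct is coNP-complete. In the setting of [2] there is no linear term, and it is the variances which vary. We shall see that the whole run then admits a simple criterion.

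## 3 Arbitrary Variances

### 3.1 A Necessary and Sufficient Condition

We say that two distinct experts i and j are *opposed* if G_ij > 0. This means that the partial correlation of their errors, given all the other errors, is negative. The M-matrix condition forbids opposed pairs. The following one allows them:

*For every opposed pair i, j, there is θ ∈ [0,1] such that θG_i + (1−θ)G_j ≥ 0.* (Hyp. 2)

**Theorem 1:** *For a positive definite correlation matrix R, the following are equivalent.*

*(a) Every rule is exact for R.*

*(b) Some greedy rule is exact for R.*

*(c) There is no σ > 0 for which two opposed experts both have negative coefficients in the solution of (Pb. 1).*

*(d) (Hyp. 2) holds.*

*If they fail, there is a non-empty open set of σ on which every greedy rule deletes, in its first round, an expert with a positive coefficient in v\*\*.*

*Proof:* see appendix B.

In particular, the algorithm of [2] is exact for R if and only if (Hyp. 2) holds. Each opposed pair gives P linear inequalities in the single unknown θ. The test therefore takes O(P³) arithmetic operations and comparisons, the inversion included. It can be applied directly to C⁻¹, since positive diagonal scalings do not affect it.

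Part of the conclusion survives when the condition holds only for the pairs containing a given expert.

**Proposition:** *Suppose that the condition in (Hyp. 2) holds for every opposed pair containing expert i. Then, for every σ > 0, a negative coefficient of i in the solution of (Pb. 1) implies that its coefficient in v\*\* is zero.*

*Proof:* see appendix B.

### 3.2 The Admissible Correlation Structures

Join two experts i and k by an edge when G_ik < 0, and call the connected components of this graph *clusters*. Entries of G between different clusters are non-negative by definition.

**Corollary 1:** *The block rule is exact for R if and only if both conditions below hold.*

*(i) No cluster contains an opposed pair.*

*(ii) For any two clusters with at least two members each, the block of G linking them is either zero or strictly positive. In the second case,*

$$G_{il}\,G_{jk}\ \ge\ G_{ik}\,G_{jl} \tag{1}$$

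*for all i, k in the first cluster and j, l in the second such that G_ik < 0 and G_jl < 0.*

In ensemble methods the errors are usually positively correlated. The criterion then takes a simpler form.

**Corollary 2:**

*(i) If R ≥ 0, the block rule is exact for R if and only if G is an M-matrix.*

*(ii) Let P ≥ 3 and 0 < a ≤ b < 1. The block rule is exact for all positive definite correlation matrices of order P with off-diagonal entries in [a,b] if and only if*

$$(P-2)(b^2-a^2)\ \le\ a(1-a). \tag{2}$$

*Proofs:* see appendix C.

By Theorem 1, both corollaries hold for every greedy rule. In Corollary 2, sufficiency follows from [7] and from Willoughby's bound [10], where (2) appears as a tight condition for an inverse to be an M-matrix. The new part is that the algorithm fails beyond these conditions.

### 3.3 Examples and Discussion

*One factor.* Let R = Δ + ββᵀ, with Δ diagonal and positive definite and β of arbitrary signs. Then G = Δ⁻¹ − γγᵀ for some vector γ, and i, j are opposed exactly when γ_iγ_j < 0. For such a pair, the rank-one terms cancel in |γ_j|G_i + |γ_i|G_j, which is therefore non-negative. Every rule is thus exact on the class solved in [6]. (Hyp. 1) is the case β = √ρ 1_P.

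*Several clusters.* Split the experts into at least three pairs. Let E have zero diagonal, entries −1 inside each pair and entries 2 elsewhere. Let R be the correlation matrix of (I + εE)⁻¹, with ε > 0 small. The sign conditions of Corollary 1 and inequality (1) hold strictly, so every rule is exact on a neighbourhood of R. Three experts from different pairs give G_ijG_jkG_ki > 0. This cannot happen in a one-factor model, nor for an M-matrix, even after changing the signs of some errors.

*A failure.* Take P = 3, R_12 = 0, R_13 = R_23 = 3/5 and σ = (3/2, 10, 1). The solution of (Pb. 1) is approximately (−0.22, −0.07, 1.29). Every greedy rule deletes the first expert, although v\*\* = (2/29, 0, 27/29).

(Hyp. 1) was motivated in [2] by nearly uniform observed correlations. Inequality (2) says exactly how near they must be if only their range is known. For five experts whose correlations are at least 0.8, the upper end may not exceed about 0.833. For a fixed lower end, the admissible width decreases like 1/P.

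## 4 Experts of Comparable Accuracy

The counterexamples built for Theorem 1 give some experts a very large variance. One might therefore look for a finer test, adapted to experts whose standard deviations are close. Unless P = NP, no such test is both exact and polynomial.

**Theorem 2:** *Fix rational numbers κ > 1 and η > 0. Given a rational positive definite correlation matrix R, it is coNP-complete to decide whether the block rule ends at v\*\* for every σ > 0 with max σ_i ≤ κ min σ_i. This remains true for matrices with ‖R − I‖ ≤ η in spectral norm.*

*Proof:* see appendix D.

The hardness lies in the guarantee over a range of variances. For one given rational covariance matrix, (Pb. 2) is of course solvable in polynomial time.

## 5 Conclusion

The equal correlations of [2] can be replaced by (Hyp. 2), and by no weaker assumption on R if the guarantee is to cover all variances. For non-negative correlations, this amounts to non-negative partial correlations. For general signs, it admits any number of mutually opposed clusters. Theorem 2 concerns the block rule only, and we leave open the corresponding question for deletion of one expert at a time.

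## Appendix A: A change of variables

Put q_i = 1/σ_i, so that q ranges over all positive vectors. Let x^S be equal to (R_SS)⁻¹q_S on S and to zero elsewhere. In the first round, x^S = Gq. The usual formula for (Pb. 1) gives

$$v^S_k=\frac{q_k\,x^S_k}{q^Tx^S},\qquad q^Tx^S>0. \tag{3}$$

Hence v^S and x^S have the same signs. The following facts are standard.

**Lemma:** *There is a unique vector y such that*

$$y\ge0,\qquad Ry\ge q,\qquad y^T(Ry-q)=0, \tag{4}$$

*and the k-th coefficient of v\*\* is q_k y_k / qᵀy. Moreover, v^S = v\*\* if and only if x^S ≥ 0 and Rx^S ≥ q.*

*Proof:* System (4) characterizes the minimizer of the strictly convex function ½yᵀRy − qᵀy on y ≥ 0. Since q > 0, we have y ≠ 0. The vector v with v_k = q_k y_k / qᵀy is feasible for (Pb. 2), and

$$(Cv)_k=\frac{\sigma_k(Ry)_k}{q^Ty}\ \ge\ \frac1{q^Ty},$$

with equality when v_k > 0. These are the optimality conditions of (Pb. 2).

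If x^S ≥ 0 and Rx^S ≥ q, then x^S satisfies (4), so v^S = v\*\*. Conversely, v^S = v\*\* gives x^S = ty with t > 0. Both vectors satisfy zᵀRz = qᵀz, whence t = 1. ∎

## Appendix B: Proofs of Theorem 1 and of the proposition

The implication (a) ⇒ (b) is immediate. The rest takes three steps. The monotonicity argument in the first one is Chandrasekaran's [7], and (Hyp. 2) serves to confine it to submatrices where it is valid. The second builds an instance from a prescribed optimum and prescribed multipliers, a device also used in [9].

**1) (d) implies (a).**

Let i, j be opposed. The row θG_i + (1−θ)G_j given by (Hyp. 2) is non-negative, and it is non-zero because G is invertible. Therefore

$$\max\{(Gp)_i,\,(Gp)_j\}>0\quad\text{for every } p>0. \tag{5}$$

We show by induction that Rx^S ≥ q at every round. In the first round there is equality. Assume that p = Rx^S ≥ q, so that p > 0 and x^S = Gp. Let S′ be the set which remains after the current deletion, and let T be its complement.

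The components of x^S on T are zero for the experts deleted earlier, and negative for those just deleted. By (5), T contains no opposed pair. Thus G_TT is positive definite with non-positive off-diagonal entries, and such a matrix has a non-negative inverse [11, chap. 6]. Define μ by

$$\mu_T=-(G_{TT})^{-1}x^S_T\ \ge 0,\qquad \mu_{S'}=0 .$$

The vector z = x^S + Gμ vanishes on T, and Rz = p + μ coincides with q on S′. Hence z = x^{S′}, and Rx^{S′} = p + μ ≥ q. This completes the induction.

The algorithm stops because S decreases and never becomes empty, the coefficients having sum 1. At that point x^S ≥ 0, and the lemma gives v^S = v\*\*.

**2) If (c) fails, every greedy rule fails in its first round on an open set.**

Let i, j be opposed, and let q > 0 satisfy (Gq)_i < 0 and (Gq)_j < 0. Let y solve (4), and put p = Ry > 0 and λ = p − q ≥ 0. We first find an expert r and a set J such that

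$$r\notin J,\qquad y_J=0,\qquad y_r<\sum_{k\in J}G_{rk}\,p_k. \tag{6}$$

- If y_i = y_j = 0, take r = i and J = {j}.
- Otherwise we may assume y_i > 0, so that λ_i = 0. Take r = i and J = {k : λ_k > 0 and G_ik > 0}. Then i ∉ J, and y_J = 0 by (4). Moreover,

$$y_i=(Gq)_i+\sum_kG_{ik}\lambda_k<\sum_{k\in J}G_{ik}\lambda_k\le\sum_{k\in J}G_{ik}\,p_k .$$

Now add a small positive constant to all the components of y outside J. Call the result y′, and put p′ = Ry′. By continuity, p′ > 0 and (6) holds for y′ and p′. For 0 < δ < 1, define a new instance by

$$q^\delta_k=\delta\,p'_k\quad(k\in J),\qquad q^\delta_k=p'_k\quad(k\notin J).$$

Then y′ solves (4) for q^δ. So every expert outside J has a positive coefficient in the solution of (Pb. 2) for this instance.

By (3), the coefficients of the first round are a common positive multiple of the numbers

$$q_l^\delta\,(Gq^\delta)_l=q_l^\delta\Big(y'_l-(1-\delta)\sum_{k\in J}G_{lk}\,p'_k\Big).$$

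As δ → 0, this number tends to 0 for l ∈ J. For l = r it tends to a negative limit, by (6). For small δ, the smallest coefficient is therefore negative and is attained only outside J. Every greedy rule then deletes an expert used by the optimum, and cannot end at v\*\*.

Let S be the complement of J. At q^δ, the vector x^S = y′ is strictly positive on S, and Rx^S − q^δ is strictly positive on J. These inequalities, and the strict comparisons between the first-round coefficients, persist near q^δ. This gives the open set, and proves (b) ⇒ (c).

**3) (c) implies (d).**

Let i, j be opposed. By (c), the convex set {((Gq)_i, (Gq)_j) : q > 0} does not meet the open negative quadrant of ℝ². Both sets are invariant under positive scaling, so a line through the origin separates them. We obtain α, α′ ≥ 0, not both zero, such that (αG_i + α′G_j)q ≥ 0 for all q > 0. Letting q tend to each coordinate vector gives αG_i + α′G_j ≥ 0. Take θ = α/(α + α′). ∎

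**Proof of the proposition.**

Suppose that (Gq)_i < 0 and y_i > 0. Define λ and J as in the second case of step 2. Let ν be equal to λ on J and to zero elsewhere, and put p = q + λ − ν > 0. Then

$$(Gp)_i=(Gq)_i+\sum_{k\notin J}G_{ik}\lambda_k<0 .$$

Since Gp = y − Gν and y_i > 0, we have ν ≠ 0. Since y_J = 0, we have νᵀGp = −νᵀGν < 0. Hence (Gp)_j < 0 for some j ∈ J. The pair i, j is opposed, and this contradicts (5) for that pair. ∎

## Appendix C: Proofs of the corollaries

By Theorem 1, exactness of the block rule may be replaced by (Hyp. 2).

**Corollary 1.**

Assume (Hyp. 2). Let i, j be opposed, with neither of them isolated in the graph. Both rows have a negative entry, so 0 < θ < 1, and G_i + tG_j ≥ 0 for some t > 0.

If G_ik < 0, then k ≠ j and G_jk > 0. Thus k, j is again an opposed pair of non-isolated experts. Following paths from i, we see that every member of the cluster of i is distinct from j and opposed to j. This proves (i). Exchanging the roles of the two clusters shows that their whole block is positive.

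Whenever G_ik < 0 and G_jl < 0, the inequality G_i + tG_j ≥ 0 gives

$$-G_{ik}/G_{jk}\ \le\ t\ \le\ -G_{il}/G_{jl}, \tag{7}$$

and (1) follows.

Conversely, assume (i) and (ii), and let i, j be opposed. If one of them is isolated, its row is non-negative and we take θ ∈ {0,1}. Otherwise they lie in two clusters linked by a positive block. By (1), every lower bound in (7) is at most every upper bound, so some t > 0 satisfies them all. Then G_i + tG_j is non-negative at each position where one of the two rows is negative, hence everywhere. ∎

**Corollary 2.**

(i) If G is an M-matrix, (Hyp. 2) is vacuous. Conversely, assume (Hyp. 2) and R ≥ 0, and suppose that i, j are opposed. The row w = θG_i + (1−θ)G_j is non-negative, with w_i > 0 and w_j > 0. For k ∉ {i,j},

$$0=(wR)_k\ \ge\ w_iR_{ik}+w_jR_{jk},$$

so R_ik = R_jk = 0. The pair i, j thus forms a separate diagonal block of R. This gives G_ij = −R_ij/(1 − R_ij²) ≤ 0, a contradiction.

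(ii) Willoughby [10] proved that a matrix of order P ≥ 3 with unit diagonal and off-diagonal entries in [a,b] is the inverse of an M-matrix whenever (2) holds. This gives sufficiency.

If (2) fails, we use his extremal pattern. Give all correlations the value a, except R_1k = R_2k = t for k ≥ 3. The Schur complement of the last P − 2 experts is

$$\begin{pmatrix}1-c&a-c\\a-c&1-c\end{pmatrix},\qquad c=\frac{(P-2)\,t^2}{1+(P-3)a}.$$

We have c < a at t = a, and c > a at t = b because (2) fails. Choose t ∈ [a,b] with a < c < (1+a)/2. Then R is positive definite and G_12 > 0, so (i) applies. ∎

## Appendix D: Proof of Theorem 2

Scaling σ changes nothing, so we let q range over [1,κ]^P. We may assume η ≤ 1/2.

**1) Membership in coNP.**

A failure is described by the successive sets S of a run, together with an index k such that (Rx^S)_k < q_k for the last set. Each x^S is linear in q, with rational coefficients of polynomial size. The existence of a vector q ∈ [1,κ]^P producing this run and this inequality is thus a system of strict and non-strict linear inequalities. It can be checked in polynomial time.

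**2) The construction.**

We reduce from unweighted MAX-CUT, which is NP-complete [12]. Take a graph on {1,…,n} with at least one edge, and replace each edge by two opposite arcs. Let M be the number of arcs, and let K be an integer with 1 ≤ K ≤ M. The question is whether the maximum cut size Γ is at least K. Put

$$\varepsilon=\frac{\eta}{4M},\qquad L=\frac{4\kappa M}{\kappa-1},\qquad c=\kappa+\kappa\eta\,(K-\tfrac12),$$

$$H=\max(L,3c),\qquad m=\Big\lceil \frac{128\,\kappa\,(M+2)H^2}{\eta^2}\Big\rceil .$$

The *auxiliary* experts form n + 1 groups, numbered 0,…,n, of m experts each. Let q̄_k be the mean of q over group k. The M + 2 *core* experts are the arcs and two further experts s and h.

Let B be the matrix, with core rows and auxiliary columns, defined by

$$(Bq_{\rm aux})_{(k,l)}=L(\bar q_k-\bar q_l),\qquad (Bq_{\rm aux})_s=-c\,\bar q_0,\qquad (Bq_{\rm aux})_h=-3c\,\bar q_0 .$$

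Put d = 1 − 2L²/m. Let Σ be the symmetric core matrix which is equal to dI on the arcs and which satisfies, for each arc e,

$$\Sigma_{se}=-\varepsilon d,\quad \Sigma_{he}=\varepsilon d,\quad \Sigma_{sh}=-M\varepsilon^2d,\quad \Sigma_{ss}=1-\frac{c^2}{m},\quad \Sigma_{hh}=1-\frac{9c^2}{m}.$$

Finally, with the auxiliary experts listed first, set

$$R=\begin{pmatrix}I&-B^T\\-B&BB^T+\Sigma\end{pmatrix}.$$

This matrix is rational, has unit diagonal, and is computable in polynomial time.

The Frobenius norm of B satisfies ‖B‖_F² ≤ 2(M+2)H²/m ≤ η²/64. In each row of Σ, the off-diagonal entries have absolute sum at most 2Mε = η/2. Hence

$$\|\Sigma-I\|\le \frac\eta2+\frac{\eta^2}{64}\le\frac12,\qquad \|R-I\|\le\|B\|+\|B\|^2+\|\Sigma-I\|\le\eta .$$

In particular R is positive definite, and all the eigenvalues of Σ are at least 1/2.

**3) No auxiliary expert is ever deleted.**

Put u = q_core + Bq_aux. Suppose that S consists of all the auxiliary experts and a set W of core experts. Block elimination gives, for x = x^S,

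$$\Sigma_{WW}\,x_W=u_W,\qquad x_{\rm aux}=q_{\rm aux}+B^Tx_{\rm core},\qquad (Rx-q)_{\rm core}=\Sigma x_{\rm core}-u. \tag{8}$$

Each component of u is at most 2κH in absolute value. Since ‖x_core‖₂ ≤ 2‖u‖₂, we get ‖x_core‖₁ ≤ 4κ(M+2)H. The entries of B are at most H/m in absolute value. So each component of Bᵀx_core is at most 4κ(M+2)H²/m < 1 in absolute value, and x_aux > 0.

**4) The run of the block rule.**

Let U be the sum of u_e over all arcs. The terms from B cancel between opposite arcs, so 0 < U ≤ κM. In the first round, solving Σx_core = u gives

$$x_e=\frac{u_e}{d}+\varepsilon(x_s-x_h),\qquad x_s=\frac{u_s+\varepsilon U}{\Sigma_{ss}-M\varepsilon^2d},\qquad x_h=\frac{u_h-\varepsilon U}{\Sigma_{hh}-M\varepsilon^2d}.$$

The last two denominators lie in [1/2, 1]. We have

$$u_s+\varepsilon U\le\kappa-c+\frac{\kappa\eta}{4}<0,\qquad u_h-2u_s=q_h-2q_s-c\,\bar q_0<0 .$$

It follows that x_h < u_h < 2u_s < x_s < 0, and therefore x_e > u_e/d.

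The first round thus deletes s and h, and deletes an arc only if u_e < 0. From then on Σ_WW = dI, so any remaining arcs with u_e < 0 are deleted in the next round. The algorithm ends with

$$x_s=x_h=0,\qquad x_e=u_e^+/d,\qquad\text{where } t^+=\max(t,0).$$

By the lemma and (8), this output is optimal if and only if Σx_core ≥ u. The inequality holds for every arc. It also holds for h, since u_h < 0. For s it reads

$$F(q):=u_s+\varepsilon\sum_e u_e^+\ \le\ 0 .$$

**5) The maximum of F.**

For an edge {k,l}, put t = L(q̄_k − q̄_l). Its two arcs e and e′ contribute (q_e + t)⁺ + (q_{e′} − t)⁺ to the sum. This lies between |t| and |t| + 2κ.

The sum of |q̄_k − q̄_l| over the edges is convex on [1,κ]ⁿ. Its maximum is attained at a vertex of this box, and equals (κ−1)Γ. The term u_s depends on other variables, and its maximum is κ − c = −κη(K − ½). Using εL(κ−1) = κη and εκM = κη/4, we obtain

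$$\kappa\eta\,\big(\Gamma-K+\tfrac12\big)\ \le\ \max_{q\in[1,\kappa]^P}F(q)\ \le\ \kappa\eta\,\big(\Gamma-K+\tfrac34\big).$$

Since Γ and K are integers, the block rule fails for some q ∈ [1,κ]^P if and only if Γ ≥ K. ∎
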